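# A Short Proof of the Distributionally Robust Quick Response Policy under Demand Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quick response allows a manufacturer to hold raw material and finish part of its output after demand is known. Papavassilopoulos, Hanasusanto and Wang (2025) gave a nine-case threshold policy for maximizing worst-case expected profit when only the range, mean and mean absolute deviation of demand are available. Their proof invokes the Ben-Tal–Hochman bound, reduces the problem to six candidate plans, and compares the candidates. We prove the theorem by one chain of three elementary inequalities. The argument needs no extremal-distribution theorem, concavity, linear programming or comparison of candidates, and it uses no external result. It also corrects a subscript in the original statement. The identity behind it gives a brief proof of the same authors' waste-to-consumption reformulation.

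**Key words:** quick response, distributionally robust optimization, mean absolute deviation, equalizer rule

## 1. Introduction

A manufacturer that commits to its whole output before the selling season risks making goods that nobody buys. Quick response limits this risk. The firm buys raw material, converts some of it in advance, and converts more at a premium if demand turns out to be high. It must therefore decide how much to buy and how much to convert early, often with little knowledge of the demand distribution.

Papavassilopoulos, Hanasusanto and Wang (2025), henceforth PHW, treat this decision by distributionally robust optimization (DRO). Their main structural result, Theorem 1 of their paper, gives the optimal plan in closed form when the range, mean and mean absolute deviation (MAD) of demand are known.

Their proof has to overcome two difficulties. The first is the minimization over distributions. PHW show that profit is concave and then quote the theorem of Ben-Tal and Hochman (1972), which supplies a worst-case distribution for every plan. The second is the constraint that links procurement to production. PHW divide the feasible set into three regions, list the extreme points, compute the expected profits of six plans, and compare them in two rounds.

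Both difficulties can be avoided. Our contributions are as follows.

- **We do not solve the inner minimization.** Any one admissible distribution bounds the worst-case profit from above. The plan that maximizes our bound earns the same expected profit under all admissible distributions, so it attains the bound.
- **We do not enumerate plans.** The linking constraint is absorbed by taking the positive part of one marginal profit. The nine cases record where two nonincreasing step functions change sign.
- **We prove the full theorem, with one necessary correction.** The proof covers boundary cases and allows all nonnegative order quantities. Cases 1(a) and 1(b) of PHW contain the weight of low demand where that of high demand is needed. Section 5 shows that the statement fails without this change.

We also shorten the proof of PHW's Theorem 3, on the waste-to-consumption (WTC) ratio. Their Wasserstein reformulation is a separate result and is not treated here.

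### 1.1. Literature Review

Fisher and Raman (1996) studied two-stage production in response to early sales. Long and Gui (2023) analyzed the model with raw material that is used here. It can be viewed as a purchase of two supply options, each with a reservation price and an execution price. Marginal analysis in terms of cumulative capacities is standard for such portfolios when the distribution is known; see Martínez-de-Albéniz and Simchi-Levi (2009). Proposition 1 is an instance of that idea.

Distribution-free inventory theory begins with Scarf (1958). Apart from PHW, the work closest to ours is Boonstra, van Eekelen and van Leeuwaarden (2023, Section 3.1). They solve the mean-MAD newsvendor problem by applying the Ben-Tal–Hochman bound and inspecting slopes. They also observe that the bound is exact when the order equals the minimum, mean or maximum demand. We use this observation in place of the bound. The three-point distribution below is that of Ben-Tal and Hochman, but our proof of Theorem 1 needs only its membership in the ambiguity set.

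The principle that permits this shortcut is classical in statistics: a Bayes rule with constant risk, or *equalizer*, is minimax (Hodges and Lehmann 1950). Our contribution is to combine these ideas into a direct proof of the quick response policy. We know of no earlier proof of that policy other than PHW's.

### 1.2. Paper Structure and Notations

Section 2 describes the model, and Section 3 states the policy. Section 4 treats the WTC constraint, Section 5 gives a numerical example, and Section 6 concludes. Complete proofs are in the Appendix.

**Notations:** We write $a^+=\max\{a,0\}$, and $\mathbb E_{\mathbb Q}$ for expectation under $\mathbb Q$. The probability measures on an interval $I$ form the set $\mathcal P_0(I)$. Our subscripts $L,M,H$ correspond to PHW's $\underline y,\mu,\overline y$.

## 2. Production Planning with Quick Response

The firm buys $x$ units of material at unit cost $c_m\ge0$ and converts $q$ of them at unit cost $c\ge0$. A *plan* is a pair $(x,q)$ with $0\le q\le x$. The market size $Y$ lies in $[\underline y,\overline y]\subset[0,\infty)$, and demand at the price $p\in(0,1)$ is $d_Y=(1-p)Y$.

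After observing $Y=y$, the firm converts a further
$$q_\delta=\min\{(d_y-q)^+,\,x-q\}$$
units at unit cost $c+\delta$. As in PHW, $\delta\ge0$ and $p>c+\delta+c_m$. The profit is
$$\Pi(x,q,y)=p\min\{d_y,q+q_\delta\}-c_mx-cq-(c+\delta)q_\delta .$$

**Proposition 1.** *For every plan,*
$$q_\delta=\min\{x,d_y\}-\min\{q,d_y\},\qquad \min\{d_y,q+q_\delta\}=\min\{x,d_y\}.\tag{1}$$
*Consequently,*
$$\Pi(x,q,y)=\big[(p-c-\delta)\min\{x,d_y\}-c_mx\big]+\big[(c+\delta)\min\{q,d_y\}-cq\big].\tag{2}$$

The first bracket is the profit from postponing all production. The second is the gain from making $q$ units early: each costs $c$, and saves $c+\delta$ if it is sold.

## 3. The Mean-MAD DRO Model

Fix $\mu\in(\underline y,\overline y)$ and $\sigma\ge0$ such that the ambiguity set
$$\mathcal P=\big\{\mathbb Q\in\mathcal P_0([\underline y,\overline y]):\ \mathbb E_{\mathbb Q}[Y]=\mu,\ \mathbb E_{\mathbb Q}|Y-\mu|=\sigma\big\}$$
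is nonempty. The firm solves
$$\max_{0\le q\le x}\ \inf_{\mathbb Q\in\mathcal P}\ \mathbb E_{\mathbb Q}[\Pi(x,q,Y)].\tag{3}$$

Put $(d_L,d_M,d_H)=(1-p)(\underline y,\mu,\overline y)$. Let $\mathbb P^\star$ give the points $\underline y,\mu,\overline y$ the respective weights
$$w_L=\frac{\sigma}{2(\mu-\underline y)},\qquad w_M=1-w_L-w_H,\qquad w_H=\frac{\sigma}{2(\overline y-\mu)}.$$
The next proposition is all that we need to know about the ambiguity set.

**Proposition 2.** *We have $\mathbb P^\star\in\mathcal P$. A plan with $x,q\in\{d_L,d_M,d_H\}$ has the same expected profit under every $\mathbb Q\in\mathcal P$.*

We can now state the policy.

**Theorem 1 (PHW, Theorem 1, corrected).** *The following plan $(x^\star,q^\star)$ solves (3).*

1. *Suppose $w_H\delta\ge(w_L+w_M)c$. Take*
   - (a) $(d_H,d_H)$ *if* $c_m+c\le w_Hp$;
   - (b) $(d_M,d_M)$ *if* $w_Hp<c_m+c\le(w_M+w_H)p$;
   - (c) $(d_L,d_L)$ *if* $(w_M+w_H)p<c_m+c$.
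2. *Suppose $w_H\delta<(w_L+w_M)c$ and $(w_M+w_H)\delta\ge w_Lc$. Take*
   - (a) $(d_H,d_M)$ *if* $c_m\le w_H(p-c-\delta)$;
   - (b) $(d_M,d_M)$ *if* $w_H(p-c-\delta)<c_m$ *and* $c_m+c\le(w_M+w_H)p$;
   - (c) $(d_L,d_L)$ *if* $(w_M+w_H)p<c_m+c$.
3. *Suppose $(w_M+w_H)\delta<w_Lc$. Take*
   - (a) $(d_H,d_L)$ *if* $c_m\le w_H(p-c-\delta)$;
   - (b) $(d_M,d_L)$ *if* $w_H(p-c-\delta)<c_m\le(w_M+w_H)(p-c-\delta)$;
   - (c) $(d_L,d_L)$ *if* $(w_M+w_H)(p-c-\delta)<c_m$.

All nine cases express one rule. The firm values each successive unit of material at the better of its two uses, early or postponed conversion, and buys while this value covers the cost. The number of the case tells where early conversion stops being the better use. The letter tells where buying stops.

The statement differs from the printed one in two respects. First, PHW have $w_Lp$ in place of $w_Hp$ in 1(a) and 1(b). Second, they print the restriction $x,q\in[\underline y,\overline y]$, while their proof and solution use $x,q\in[d_L,d_H]$. We impose neither restriction, so the plan above is optimal within every set of plans that contains it.

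## 4. The Waste-to-Consumption Ratio Constraint

The WTC ratio divides the expected amount of unsold goods and unused material by expected sales:
$$R_{\mathbb Q}(x,q)=\frac{\mathbb E_{\mathbb Q}[(q-d_Y)^+]+\mathbb E_{\mathbb Q}[(x-q-q_\delta)^+]}{\mathbb E_{\mathbb Q}[\min\{d_Y,q+q_\delta\}]}.$$
Identity (1) turns a bound on this ratio into a single convex constraint.

**Theorem 2 (PHW, Theorem 3).** *Let $\underline y>0$ and $\tau\ge0$, and let $(x,q)$ be a plan with $x>0$. For any nonempty $\mathcal A\subseteq\mathcal P_0([\underline y,\overline y])$, we have $R_{\mathbb Q}(x,q)\le\tau$ for all $\mathbb Q\in\mathcal A$ if and only if*
$$\sup_{\mathbb Q\in\mathcal A}\mathbb E_{\mathbb Q}\big[\max\{x-(1+\tau)d_Y,\,-\tau x\}\big]\le0.$$

The condition $x>0$ ensures that the ratio is defined, and it holds throughout PHW's feasible set when $\underline y>0$. The constraint does not involve $q$, because every purchased unit is eventually either sold or wasted.

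## 5. A Numerical Example

We show that the correction to Theorem 1 is needed. Take PHW's values $p=0.6$, $c=0.1$ and $c_m=0.15$. Let $\delta=0.3$, $[\underline y,\overline y]=[0,1]$ and $\mu=\sigma=0.4$. Then
$$(w_L,w_M,w_H)=(1/2,\,1/6,\,1/3),\qquad(d_L,d_M,d_H)=(0,\,0.16,\,0.4),$$
and case 1 applies.

| Rule | Test | Plan | Expected profit |
|---|---|---|---|
| 1(a) as printed | $0.25\le w_Lp=0.3$ | $(0.4,\,0.4)$ | $0.6(0.16)-0.25(0.4)=-0.004$ |
| 1(b) as corrected | $w_Hp=0.2<0.25\le0.3$ | $(0.16,\,0.16)$ | $0.6(0.08)-0.25(0.16)=0.008$ |

By Proposition 2, these profits hold under every $\mathbb Q\in\mathcal P$. Both plans are feasible under either reading of PHW's restriction, so the printed rule is not optimal.

## 6. Conclusion

The mean-MAD quick response policy follows from two elementary facts. Profit separates into two newsvendor terms, and the moment data determine expected sales at the minimum, mean and maximum demand. It is therefore enough to optimize under one three-point distribution. A natural next question is how far this argument extends to models with salvage or upcycling.

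## Appendix. Proofs

**Proof of Proposition 1.** If $d_y\le q$, then $q_\delta=0$. Otherwise $q_\delta=\min\{x,d_y\}-q$. In both cases (1) holds, and substituting it into $\Pi$ gives (2). ∎

**Proof of Proposition 2.** A distribution $\mathbb Q$ on $[\underline y,\overline y]$ belongs to $\mathcal P$ exactly when
$$\mathbb E_{\mathbb Q}[(Y-\mu)^+]=\mathbb E_{\mathbb Q}[(\mu-Y)^+]=\sigma/2,\tag{4}$$
since these two expectations have difference $\mathbb E_{\mathbb Q}[Y]-\mu$ and sum $\mathbb E_{\mathbb Q}|Y-\mu|$.

Take any $\mathbb Q\in\mathcal P$. By (4), $w_H\le\mathbb Q(Y>\mu)$ and $w_L\le\mathbb Q(Y<\mu)$, so $w_M\ge0$. Thus $\mathbb P^\star$ is a probability distribution, and it satisfies (4) by the choice of its weights.

For $t=d_L,d_M,d_H$, the expectation $\mathbb E_{\mathbb Q}[\min\{t,d_Y\}]$ equals $d_L$, $(1-p)(\mu-\sigma/2)$ and $d_M$, respectively. None of these depends on $\mathbb Q$, so (2) gives the second claim. ∎

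**Proof of Theorem 1.** The function $u(t)=\mathbb P^\star(d_Y>t)$ takes the values $1,\ w_M+w_H,\ w_H,\ 0$ on the intervals $[0,d_L)$, $[d_L,d_M)$, $[d_M,d_H)$, $[d_H,\infty)$. Define
$$f=(p-c-\delta)u-c_m,\qquad g=(c+\delta)u-c,\qquad h=f+g^+.$$
The step functions $g$ and $h$ are nonincreasing, nonnegative on the first interval and nonpositive on the last.

Let $s$ be the first point of $[d_L,d_H)$ at which $g<0$, with $s=d_H$ if there is none. Define $x^\star$ from $h$ in the same way, and put $q^\star=\min\{x^\star,s\}$. All three points lie in $\{d_L,d_M,d_H\}$.

Since $\mathbb E_{\mathbb P^\star}[\min\{t,d_Y\}]=\int_0^tu$, identity (2) shows that every plan satisfies
$$\inf_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}[\Pi(x,q,Y)]\ \le\ \int_0^xf+\int_0^qg\ \le\ \int_0^xh\ \le\ \int_0^{x^\star}h.\tag{5}$$
The first inequality takes $\mathbb Q=\mathbb P^\star$. The second uses $g\le g^+$ and $q\le x$. The third holds because $h\ge0$ before $x^\star$ and $h\le0$ after it.

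At $(x^\star,q^\star)$ all three are equalities. The first is an equality by Proposition 2, the second because $g\ge0$ before $s$ and $g\le0$ after it, and the third trivially. Hence $(x^\star,q^\star)$ solves (3).

It remains to read off the cases. As $g=\delta u-c(1-u)$, hypotheses 1, 2 and 3 say respectively that
$$g(d_M)\ge0,\qquad g(d_M)<0\le g(d_L),\qquad g(d_L)<0,$$
that is, $s=d_H,d_M,d_L$. Moreover, $h=pu-c-c_m$ on $[0,s)$ and $h=(p-c-\delta)u-c_m$ on $[s,\infty)$. Under each hypothesis, conditions (a), (b) and (c) therefore say respectively that
$$h(d_M)\ge0,\qquad h(d_M)<0\le h(d_L),\qquad h(d_L)<0,$$
that is, $x^\star=d_H,d_M,d_L$. In every case the listed plan is $(x^\star,\min\{x^\star,s\})$. ∎

**Proof of Theorem 2.** Note that $q_\delta\le x-q$ and $(q-d_Y)^+=q-\min\{q,d_Y\}$. By (1), sales equal $\min\{x,d_Y\}>0$ and total waste equals $x-\min\{x,d_Y\}$. Thus $R_{\mathbb Q}(x,q)\le\tau$ if and only if
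$$\mathbb E_{\mathbb Q}\big[x-(1+\tau)\min\{x,d_Y\}\big]\le0.$$
The integrand equals $\max\{x-(1+\tau)d_Y,-\tau x\}$. Requiring this inequality for every $\mathbb Q\in\mathcal A$ gives the claim. ∎
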